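# Sharp recovery in overlapping and nonoverlapping models with column communities of arbitrary number and size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed network whose row nodes have mixed memberships in a bounded number $K_r$ of communities, and whose $n_c$ column nodes form $K_c\ge K_r$ disjoint communities of size at least $m$. The existing bound on the column clustering error decays polynomially in the separation, and is vacuous when $K_c\ge\sqrt{n_c}$. We show that, under regularity conditions, the minimax number of misclassified column nodes is
$$n_c\,e^{-(1+o(1))I}+K_c\,e^{-(1+o(1))\gamma_mI},\qquad \gamma_1=\tfrac12,\quad \gamma_m=\tfrac{2m}{2m+1}\ \ (m\ge2),$$
where $I$ is the least Chernoff information between two column communities. A polynomial-time algorithm attains this rate with no balance condition on the column communities. The sharp threshold for exact recovery is therefore $I=\max\{\log n_c,\gamma_m^{-1}\log K_c\}$, which leaves the classical value $\log n_c$ at $K_c=n_c^{\gamma_m}$. We also remove the condition number, incoherence and aspect ratio factors from the bound for row nodes.

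## 1 Introduction

The stochastic co-blockmodel (ScBM) of Rohe et al. (2016) describes directed networks in which each row node and each column node has one community. Qing (2021) introduced the overlapping and nonoverlapping model (ONM), which lets row nodes have mixed memberships and allows $K_r\le K_c$. The main theorem of that paper bounds the errors of a spectral algorithm, ONA. Its column bound is inversely proportional to the squared separation, grows with $K_c$, and needs every community to be large.

Sharper results are known when all nodes are pure. Abbe and Sandon (2015) found the exact recovery threshold of the stochastic blockmodel with communities of linear size, and Gao et al. (2017) attained optimal error exponents by likelihood refinement. Closest to our work, Zhou and Amini (2020) obtained the Chernoff exponent under ScBM with comparable community sizes. Zhou (2026) matches the oracle error up to a constant for a fixed number of communities of comparable size. Qing (2026) proves exact recovery under ScBM with growing and unbalanced communities, but treats the column side only for $K_r=K_c$; Remark 2 there states that exact column recovery is impossible for $K_r<K_c$. For Gaussian mixtures, Chen and Yang (2021) found the sharp threshold for a slowly growing number of equal clusters, and Johndrow et al. (2018) showed that many tiny clusters are hard to recover. In the sharp blockmodel results above, the answer is that of an oracle who knows the connection probabilities.

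This paper determines the optimal column error under ONM when the column communities may have any sizes and $K_c$ may be proportional to $n_c$. Here the oracle answer can be wrong. The profile of a small community cannot be estimated accurately, and the cost is a second error term, whose exponent we find for every minimum size $m$. Theorem 5 gives the upper bound, under a signal condition weaker than that of Qing (2021) by a logarithmic factor. Theorem 8 gives the matching lower bound. Corollary 9 gives the exact recovery threshold, and shows in particular that exact column recovery is possible for $K_r<K_c$.

***Notations.*** We write $[n]=\{1,\dots,n\}$. A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, $\|\cdot\|_{2\to\infty}$ the largest row norm, and $\circ$ the entrywise product. Scalar functions act on vectors entrywise. The $k$-th largest singular value and eigenvalue are $\sigma_k$ and $\lambda_k$. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $K_r$ and on the constant $c_0$ below. They may change from line to line.

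## 2 The overlapping and nonoverlapping model

Under ONM, $A\in\{0,1\}^{n_r\times n_c}$ has independent entries with
$$\mathbb E A=\Omega=\Pi_rP\Pi_c'.$$
The rows $\pi_i'$ of $\Pi_r\in\mathbb R^{n_r\times K_r}$ are probability vectors, and every row community has a pure node. The matrix $\Pi_c$ encodes labels $\ell\in[K_c]^{n_c}$, where $K_c\ge2$ and the smallest community has size $n_{c,\min}\ge1$. The matrix $P\in[0,\rho]^{K_r\times K_c}$ has rank $K_r$, and $\rho\le1$. Let $\Omega=U_r\Lambda U_c'$ be the compact SVD, let $A_j$ be column $j$ of $A$, and set
$$d=K_r,\quad N=n_r+n_c,\quad D=\rho n_r,\quad \sigma=\sigma_d(\Omega),\quad \omega_k=\Pi_rP(:,k).$$
Thus $\mathbb EA_j=\omega_{\ell(j)}$. Fix $c_0\in(0,1/4]$.

**Assumption 1.** $\lambda_d(\Pi_r'\Pi_r)\ge c_0n_r$.

**Assumption 2.** $c_0\rho\le P(k,l)\le\rho\le1-c_0$ for all $k,l$.

Assumption 1 is the row balance condition in the corollary to the main theorem of Qing (2021). Assumption 2 is needed only for the sharp constants; see Corollary 6.

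Let $\mathbb P_u$ be the product Bernoulli law with mean vector $u$. The Chernoff information is
$$I(u,\bar u)=\max_{0\le s\le1}\Big\{-\log\sum_x\mathbb P_u(x)^{1-s}\mathbb P_{\bar u}(x)^s\Big\},\qquad I=\min_{k\ne l}I(\omega_k,\omega_l).$$
By Lemma 10(c), Assumption 2 gives $I\le C_1D$ for a constant $C_1$.

We identify labelings with partitions. Let $\operatorname{dist}(\hat\ell,\ell)$ be the least number of nodes whose deletion makes the two partitions equal. This is a metric, and it equals the number of misclassified nodes under the best matching of labels. Qing (2021) uses the criterion $\hat f_c$: the largest symmetric difference between a community and its estimate, relative to the size of the community, under the best matching. If $\hat\ell$ has at most $K_c$ blocks, then $\hat f_c\le\operatorname{dist}(\hat\ell,\ell)/n_{c,\min}$.

Let $m$ be a known lower bound on $n_{c,\min}$; the choice $m=1$ is always valid. With $\gamma_1=1/2$ and $\gamma_m=2m/(2m+1)$ for $m\ge2$, put
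$$\mathcal E_a(J)=n_ce^{-(1-a)J}+K_ce^{-(1-a)\gamma_mJ}.$$

### 2.1 A peeling algorithm for fitting ONM

All profiles $\omega_k$ lie in a space of dimension $d$, so each community has a bounded number of close competitors, however large $K_c$ is. We remove large communities one at a time by likelihood tests. What remains is a collection of problems of bounded size, which we solve by the following notion.

**Definition 3.** Let $h,\Delta>0$, let each node $i$ of a finite set $T$ carry points $z_i,y_i\in\mathbb R^d$, and let $j\in T$. A partition of $T$ is *admissible for $j$* if:

1. the points $z_i$ of each block have diameter at most $2h$;
2. each block containing a node $i$ with $\|z_i-z_j\|\le4h$ has at least $m$ nodes;
3. the blocks can be given centers at mutual distances at least $\Delta$ so that $\sum_{i\in T}\|y_i-\mu_i\|^2<\gamma_m\Delta^2/4$, where $\mu_i$ is the center of the block of $i$.

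The next lemma is the source of the constants $\gamma_m$.

**Lemma 4.** *All partitions admissible for $j$ give $j$ the same block.*

Fix $\epsilon\in(0,1)$ and put $\epsilon_1=\epsilon/8$. Within the algorithm, replace $m$ by $\min\{m,\lceil1/\epsilon_1\rceil\}$. The proof fixes large integers $R,L$ depending on $(d,c_0)$, and then a small $\eta>0$ depending on $(d,c_0,\epsilon)$. Put $Q=4Lm+5$.

The *trimmed basis at level $\tau$* of a matrix is computed as follows. Set to zero every row and column whose sum exceeds $2\rho N$. Form the matrix of the top $d$ left singular vectors, and project each of its rows onto the ball of radius $\tau$.

Given $X\in\mathbb R^{n_r\times d}$ and a trial separation $J$, define
$$h=R\sqrt J,\quad \Delta^2=8(1-\epsilon_1)J,\quad G=\eta\sqrt{J/d}\;\mathbb Z^d,\quad z_j=X'A_j/\sqrt\rho .$$
Let $M_0=\lceil\eta^{-3}\rceil$ if $J\le\eta^2D$ and $M_0=0$ otherwise, and let $M=\max\{1,4LM_0\}$. Write
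$$v(u)=u(1-u),\qquad g(u,\bar u)=\int_0^1\frac{dt}{v(u+t(\bar u-u))},\qquad \psi_u(w)=\log\mathbb E_{x\sim\mathbb P_u}e^{w'(x-u)}.$$
Note that $(\bar u-u)\circ g(u,\bar u)=\operatorname{logit}\bar u-\operatorname{logit}u$. For $b\in G$, let $\hat\omega_b$ be $\sqrt\rho Xb$ with entries clipped to $[c_0\rho,\rho]$, and set
$$W_b=\big\{s\sqrt\rho\,(X(\bar b-b))\circ g(\hat\omega_b,\hat\omega_{\bar b}):\ \bar b\in G,\ \|\bar b-b\|\le5h,\ s\in\eta\mathbb Z\cap[0,1]\big\},$$
$$\Sigma_b=\operatorname{diag}(v(\hat\omega_b)),\qquad Y_b=\Sigma_b^{-1}X(X'\Sigma_b^{-1}X)^{-1/2}.$$
The set $W_b$ holds approximate likelihood weights against all possible competitors of $b$. The matrix $Y_b$ gives a variance-weighted embedding near $b$.

**Algorithm 1: Peeling Overlapping and Nonoverlapping Algorithm (PONA).**

*Input:* $A,K_r,K_c,m,\rho,c_0,\epsilon$ and a positive integer $J_0$. *Output:* $\hat\Pi_r$ and $\hat\ell$.

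For row nodes:

- Assign the rows independently and uniformly to $E_1,E_2,E_3$. For $q=1,2$, let $Z_q$ be the trimmed basis of $A(E_q,:)'$ at level $\sqrt{\rho/\log n_r}$, and put $x_i^q=Z_q'A(i,:)'$ for $i\notin E_q$. A set as subscript denotes the matrix with the corresponding columns.
- Choose a $d$-set $\mathcal S\subseteq E_3$ maximizing $|\det x^1_{\mathcal S}|$. Put $a_i=(x^q_{\mathcal S})^{-1}x_i^q$, with $q=2$ for $i\in E_1$ and $q=1$ otherwise.
- Choose a $d$-set $\mathcal T\subseteq[n_r]$ maximizing $|\det a_{\mathcal T}|$. Row $i$ of $\hat\Pi_r$ is the Euclidean projection of $a_{\mathcal T}^{-1}a_i$ onto the probability simplex.

For column nodes, assign the columns independently and uniformly to folds $F_1,\dots,F_Q$. Let $X_q$ be the trimmed basis of $A(:,F_q)$ at level $(c_0n_r)^{-1/2}$. For each integer $J\in[J_0,C_1D]$ and each $q$, run steps 1 and 2 on the nodes outside $F_q$, with $X=X_q$.

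1. *Peeling.* For $b\in G$ and a remaining node $j_0$, let $S(b,j_0)$ consist of the remaining $j$ with
$$\|z_j-b\|\le2\eta\sqrt J,\qquad |w'(A_j-A_{j_0})|\le2\eta J\quad\text{for all }w\in W_b.$$
Choose $(b,j_0)$ maximizing $|S(b,j_0)|$. If the maximum is below $M$, or no node remains, stop. Otherwise remove, as one group, all remaining $j$ with
$$\|z_j-b\|\le2h,\qquad w'(A_j-A_{j_0})-\psi_{\hat\omega_b}(w)\le(1-3\epsilon_1)J\quad\text{for all }w\in W_b,$$
and repeat. Since $\psi\ge0$, the group contains $S(b,j_0)$.
2. *Local fitting.* For each remaining $j$, let $T_j$ consist of the remaining $i$ with $\|z_i-z_j\|\le6h$. Put $y_i=Y_b'A_i$, where $b$ is the grid point nearest to $z_j$. If $|T_j|\le2LM$ and $T_j$ has a partition admissible for $j$, let $j$ point to the nodes of its block. Two nodes are *linked* if they were removed in the same group or point to each other.
3. *Voting.* For each $J$, join two nodes if they are linked for more than $Q/2$ values of $q$. While this graph has an induced path on three vertices, delete those vertices. The remaining cliques, with the deleted vertices as singletons, form $\hat\ell_J$.
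4. *Selection.* Take the largest $\hat J$ such that $\operatorname{dist}(\hat\ell_{\hat J},\hat\ell_J)\le2\mathcal E_{6\epsilon_1}(J)$ for all $J_0\le J\le\hat J$. Obtain $\hat\ell$ by keeping the $K_c$ largest blocks of $\hat\ell_{\hat J}$ and merging the others into the largest.

A step that meets a singular matrix returns an arbitrary answer of the required form. For fixed $d,c_0,\epsilon$, the number of operations is polynomial in $N$. Indeed, only $O_\eta(n_c)$ grid points matter in each run, and admissibility is decided by a bounded number of systems of quadratic inequalities of bounded size.

Several ingredients are borrowed. Trimming follows Feige and Ofek (2005) and Le et al. (2017). Greedy selection of dense balls and likelihood refinement appear in Gao et al. (2017), and sample splitting for bipartite refinement in Zhou and Amini (2020). The removal test is in the spirit of Hoeffding (1965). Step 3 uses the standard greedy approximation for cluster vertex deletion, and step 4 is the method of Lepski (1990). Vertex search by maximum volume goes back to Winter (1999).

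### 2.2 Main results for PONA

**Theorem 5.** *For each $\epsilon\in(0,1)$ there is $C_*=C_*(d,c_0,\epsilon)$ with the following property. Under ONM, suppose that Assumption 1 holds and $\sigma^2\ge C_*\rho N$.*

- *For row nodes, with probability at least $1-C_*\rho N/\sigma^2$ there is a permutation matrix $\mathcal P$ such that*
$$\max_{i\in[n_r]}\|e_i'(\hat\Pi_r-\Pi_r\mathcal P)\|_1\le C\frac{\sqrt{\rho n_r\log n_r}}{\sigma}.$$
- *For column nodes, suppose also that Assumption 2 holds, $n_{c,\min}\ge m$ and $C_*\le J_0\le I$. With probability at least $1-C_*(\rho N/\sigma^2+e^{-J_0/C_*})$,*
$$\operatorname{dist}(\hat\ell,\ell)\le n_ce^{-(1-\epsilon)I}+K_ce^{-(1-\epsilon)\gamma_mI}.$$

No constant depends on $K_c$ or on the column community sizes. The algorithm does not need to know $I$, and the input $J_0$ affects only the failure probability.

For comparison, let $\delta_c$ be the least distance between rows of $U_c$ from different communities, and put $\chi=\sigma^2\delta_c^2/\rho$. Qing (2021) assumes $\sigma^2\ge C\rho N\log N$. Under Assumption 1, and with $\sigma$ written for the product used there in its place, the row and column bounds of that paper have orders
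$$\frac{\sqrt{\rho n_r}}{\sigma}\Big(\kappa(\Omega)\sqrt{\frac{\mu\max(n_r,n_c)}{\min(n_r,n_c)}}+\sqrt{\log N}\Big)\qquad\text{and}\qquad\frac{K_cN\log N}{n_{c,\min}\,\chi}.\tag{1}$$
Here $\kappa$ is the condition number and $\mu$ the incoherence parameter. Theorem 5 removes the first row term. That part uses standard tools, and our main contribution is the column part. Since $\chi\le D$, the column bound in (1) exceeds one whenever $K_c\ge\sqrt{n_c}$. It can be improved exponentially even without Assumption 2.

**Corollary 6.** *Under ONM, suppose that Assumption 1 holds, $\sigma^2\ge C_*\rho N$ and $C_*\le J_0\le c\chi$. With the probability in the column part of Theorem 5, a variant of PONA satisfies*
$$\hat f_c\le\frac{2n_c}{n_{c,\min}}e^{-c\chi}.$$

**Remark 7.** Under Assumption 2, $\rho$ need not be known. Multiply the observed edge density by $2/c_0$, round up to a power of two, and cap the result at $1-c_0$. By Chebyshev's inequality, the density is within a factor two of its mean except with probability $O(\rho N/\sigma^2)$. The result is then one of at most three deterministic values, each satisfying Assumption 2 with $c_0^2/8$ in place of $c_0$. A union bound over these values preserves Theorem 5.

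## 3 Optimality under ONM

A packing argument based on (2) below shows that $K_c\le C(D/I)^{d/2}$ under Assumptions 1 and 2. Also $K_c\le n_c/m$. The lower bound covers this whole range, up to constants.

**Theorem 8.** *There is $c_*=c_*(d,c_0)>0$, and for each $\epsilon\in(0,1)$ there is $C_*$, with the following property. Fix $\Pi_r$ satisfying Assumption 1, $\rho\le1-c_0$, $J\ge C_*$, and*
$$d<K_c\le\min\{n_c/(2m),\ c_*(D/J)^{d/2}\}.$$
*Let $\mathcal M(J)$ be the set of $(P,\ell)$ with exactly $K_c$ column communities that satisfy Assumption 2, $n_{c,\min}\ge m$, $I\ge J$ and $\sigma\ge c_*\rho\sqrt{n_rn_c}$. Suppose $\mathcal E_{-\epsilon}(J)\ge1$. Then for every estimator $\hat\ell$, even one that knows $\Pi_r$, there is a member of $\mathcal M(J)$ under which, with probability at least $1-\epsilon$,*
$$\operatorname{dist}(\hat\ell,\ell)\ge n_ce^{-(1+\epsilon)J}+K_ce^{-(1+\epsilon)\gamma_mJ}.$$

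On $\mathcal M(J)$ we have $\sigma^2/(\rho N)\ge c\rho\min(n_r,n_c)$. So Theorems 5 and 8 match whenever $J$ and $\rho\min(n_r,n_c)$ diverge, however slowly.

**Corollary 9.** *Let $n_c\to\infty$ with $d$, $c_0$ and $a\in(0,1)$ fixed, and put*
$$I^*=\max\{\log n_c,\ \gamma_m^{-1}\log K_c\}.$$

- *Suppose that Assumptions 1 and 2 hold, $n_{c,\min}\ge m$, $\sigma^2/(\rho N)\to\infty$ and $I\ge(1+a)I^*$. Then PONA, with $\epsilon=a/4$ and $J_0=\lfloor\log n_c\rfloor$, recovers all column labels with probability tending to one.*
- *Suppose that $\Pi_r,\rho,K_c$ are as in Theorem 8 with $J=(1-a)I^*$. Then the worst-case probability of exact recovery over $\mathcal M(J)$ tends to zero for every estimator.*

For example, let $n_r=n_c=n$, $K_r=3$ and $K_c=\lfloor n^t\rfloor$ with $0<t<1$, and keep $\rho$ and $m$ fixed. The threshold is $\max\{1,t/\gamma_m\}\log n$. It rises above $\log n$ at $t=1/2$ if singletons are allowed, at $t=4/5$ if $m=2$, and at $t=6/7$ if $m=3$.

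## 4 Discussions

We found the optimal error exponents and the exact recovery threshold for column nodes under ONM. The first error term comes from classifying a node between two known profiles. The second comes from splitting a pair when $m=1$, and from moving a node between two small communities when $m\ge2$.

The results have limits. Unlike the general form of the theorem in Qing (2021), they require bounded $K_r$ and balanced row memberships, and our failure probability need not be polynomially small. We do not identify the polynomial prefactors that Zhou and Amini (2020) obtain for balanced ScBM, and we claim no optimality for the row bound. The constants in PONA are large, and we have not studied it numerically. Growing $K_r$ and degree heterogeneity of column nodes remain open.

## Appendix A. Auxiliary results

**Lemma 10.** *Let $\rho\le1-c_0$, and let $u,\bar u$ be vectors of any common length with entries in $[c_0\rho,\rho]$.*

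*(a) $\psi_u(w)\le\frac12e^{\|w\|_\infty}\sum_iv(u_i)w_i^2$.*

*(b) If $\|w\|_\infty,\|\bar w\|_\infty=O(1)$, then*
$$|\psi_u(w)-\psi_{\bar u}(w)|\le C\|w\|_\infty^2\|u-\bar u\|_1,\qquad|\psi_u(w)-\psi_u(\bar w)|\le C\rho(\|w\|+\|\bar w\|)\|w-\bar w\|.$$

*(c) $I(u,\bar u)=e^{O(\|u-\bar u\|_\infty/\rho)}\sum_i\frac{(u_i-\bar u_i)^2}{8v(u_i)}$. In particular, $I(u,\bar u)\asymp\|u-\bar u\|^2/\rho$.*

*(d) The Bayes error between $\mathbb P_u$ and $\mathbb P_{\bar u}$ with equal priors is at least $\frac14\exp\big(-I(u,\bar u)-C\sqrt{I(u,\bar u)}\big)$.*

*Proof.* We have $\psi_u(w)=\sum_if(u_i,w_i)$ with $f(p,t)=\log(1-p+pe^t)-pt$. Both $f$ and $\partial_tf$ vanish at $t=0$, and
$$\partial_t^2f=\frac{v(p)e^t}{(1-p+pe^t)^2}\in\big[v(p)e^{-|t|},\,v(p)e^{|t|}\big].$$
For bounded $t$ we also have $\partial_pf=(e^t-1)/(1-p+pe^t)-t=O(t^2)$. These facts give (a) and (b).

Let $x=\operatorname{logit}\bar u-\operatorname{logit}u$. Since $v\in[c_0^2\rho,\rho]$ on $[c_0\rho,\rho]$, we have $\|x\|_\infty\le C\|u-\bar u\|_\infty/\rho\le C$. The function maximized in the definition of $I(u,\bar u)$ is $\phi(s)=s\psi_u(x)-\psi_u(sx)$. It vanishes at $0$ and $1$, and its second derivative is $-e^{O(\|x\|_\infty)}\sum_iv(u_i)x_i^2$. Hence its maximum is $\frac18e^{O(\|x\|_\infty)}\sum_iv(u_i)x_i^2$. Now (c) follows from $\bar u_i-u_i=\partial_tf(u_i,x_i)=e^{O(|x_i|)}v(u_i)x_i$.

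For (d), let $s$ be the maximizer and $\mathbb Q=e^{I(u,\bar u)}\mathbb P_u^{1-s}\mathbb P_{\bar u}^s$. Under the probability law $\mathbb Q$, the variable $\Xi=\log(\mathbb P_{\bar u}/\mathbb P_u)$ has mean $-d\phi/ds=0$ and variance $-d^2\phi/ds^2\le CI(u,\bar u)$. The Bayes error is $\frac12\sum\min(\mathbb P_u,\mathbb P_{\bar u})\ge\frac12\mathbb E_{\mathbb Q}e^{-I(u,\bar u)-|\Xi|}$. Apply Chebyshev's inequality. ∎

We use Theorem 2.1 of Le et al. (2017) in the following form. Consider a graph on $N$ vertices with independent edges of probabilities $p_{ij}$, and let $d_0=N\max p_{ij}$. With probability at least $1-1/N$, the following holds for every set of at most $10N/d_0$ vertices. If deleting the edges at those vertices leaves maximum degree $d_1$, then the new adjacency matrix is within $C(\sqrt{d_0}+\sqrt{d_1})$ of the original expectation in spectral norm.

**Lemma 11.** *Let $F$ contain each column independently with probability $1/Q$. Let $X$ be the trimmed basis of $A(:,F)$ at a level $\tau\ge\|U_r\|_{2\to\infty}$. With probability at least $1-CQ\rho N/\sigma^2$,*
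$$\sigma_d^2(U_c(F,:))\ge\frac1{2Q}\qquad\text{and}\qquad\|X-U\|_F\le\frac{C\sqrt{Q\rho N}}\sigma$$
*for some orthonormal basis $U$ of the range of $U_r$. The same holds with rows and columns exchanged.*

*Proof.* Each row of $U_c$ has norm at most $\max_j\|\Omega(:,j)\|/\sigma\le\rho\sqrt{n_r}/\sigma$. Therefore
$$\mathbb E\|U_c(F,:)'U_c(F,:)-\mathrm{Id}/Q\|_F^2\le Q^{-1}\sum_j\|U_c(j,:)\|^4\le\frac{d\rho N}{Q\sigma^2}.$$
Markov's inequality gives the first claim. On that event $\Omega(:,F)$ has the same range as $U_r$, and $\sigma_d(\Omega(:,F))\ge\sigma/\sqrt{2Q}$.

Given $F$, view $A(:,F)$ as a bipartite graph on $N$ vertices. A vertex has degree above $2\rho N$ with probability at most $e^{-\rho N/3}$. So at most $10/\rho$ vertices do, except with probability $\rho Ne^{-\rho N/3}$. By the quoted theorem, the trimmed matrix is within $C\sqrt{\rho N}$ of $\Omega(:,F)$, except with probability $C/(\rho N)\le C\rho N/\sigma^2$. Wedin's $\sin\Theta$ theorem gives the second claim before the rows are projected. The rows of $U$ lie in the ball of radius $\tau$, so projection cannot increase the error. ∎

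## Appendix B. Proofs for PONA

### B.1 Proof of Lemma 4

Take two admissible partitions, with centers $\mu_i$ and $\bar\mu_i$, and put $t_i=\|\mu_i-\bar\mu_i\|$. The triangle inequality gives $\sum_it_i^2<\gamma_m\Delta^2$.

Call a pair of nodes a *conflict* if it is together in one partition and apart in the other. A conflict $\{i,k\}$ has $t_i+t_k\ge\Delta$, and so $t_i^2+t_k^2\ge\Delta^2/2$. For $m=1$ there is thus no conflict. For $m\ge2$ there are no two disjoint conflicts, so the conflicts form a triangle or a star. Suppose that $\{j,\bar j\}$ is a conflict. By condition 1, $\|z_j-z_{\bar j}\|\le2h$.

In a triangle, two of the three pairs are together in the same partition. So all three nodes are together in that partition, say the first, and mutually apart in the second. By condition 2, the block of $j$ in the second partition contains a node $i$ outside the triangle. As $i$ is in no conflict, it is with $j$, and hence with $\bar j$, in the first partition. It is then with $\bar j$ in the second. This puts $j$ and $\bar j$ together in the second partition, a contradiction.

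In a star with center $o\in\{j,\bar j\}$, the partitions agree on $T\setminus\{o\}$. Let the blocks of $o$ be $H_1\cup\{o\}$ and $H_2\cup\{o\}$. The sets $H_1,H_2$ are nonempty by condition 2, and they are distinct blocks of the common restriction. Thus $H_1$ is a block of the second partition and $H_2$ is a block of the first. Both lie within $4h$ of $z_j$, so each has at least $m$ nodes. All these nodes conflict with $o$. Hence
$$\sum_it_i^2\ge t_o^2+2m(\Delta-t_o)_+^2\ge\frac{2m}{2m+1}\Delta^2,$$
again a contradiction. ∎

### B.2 Proof of Theorem 5

**Row nodes.** Put $\zeta=\sqrt{\rho n_r\log n_r}/\sigma$. The error never exceeds 2, so we may assume that $\zeta$ is below a small constant. Then the level $\sqrt{\rho/\log n_r}$ is at least $\rho\sqrt{n_r}/\sigma\ge\|U_c\|_{2\to\infty}$, and Lemma 11 applies to the three row folds.

The matrix $\Pi_cP'$ has the same range as $U_c$, and $\sigma_d(\Pi_cP')\ge\sigma/\sqrt{n_r}$. So $H_q=Z_q'\Pi_cP'$ satisfies $\sigma_d(H_q)\ge\sigma/(2\sqrt{n_r})$. Condition on the folds and on $A(E_q,:)$. For $i\notin E_q$, each coordinate of $x_i^q-H_q\pi_i$ is a sum of independent centered terms bounded by $\sqrt{\rho/\log n_r}$, with total variance $O(\rho)$. Bernstein's inequality gives
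$$x_i^q=H_q(\pi_i+O(\zeta))\qquad\text{for }q=1,2\text{ and all }i\notin E_q,$$
except with probability $C/n_r\le C\rho N/\sigma^2$.

Lemma 11 and Assumption 1 give $\sigma_d^2(\Pi_r(E_3,:))\ge c_0n_r/6$. By the Cauchy–Binet formula, some $d$ membership vectors in $E_3$ have absolute determinant at least $(c_0/6)^{d/2}$. Hence $|\det\pi_{\mathcal S}|\ge c$ and $\|\pi_{\mathcal S}^{-1}\|\le C$. It follows that $a_i=\pi_{\mathcal S}^{-1}(\pi_i+O(\zeta))$ for every $i$.

Comparing $\mathcal T$ with a set of pure nodes gives $|\det\pi_{\mathcal T}|\ge1-C\zeta$. By Hadamard's inequality, each $i\in\mathcal T$ has $\|\pi_i\|_\infty\ge\|\pi_i\|^2\ge1-C\zeta$. So these vectors are within $O(\zeta)$ of vertices of the simplex, and the determinant bound makes the vertices distinct. Thus $\pi_{\mathcal T}=\mathcal P+O(\zeta)$ for a permutation matrix $\mathcal P$, and $a_{\mathcal T}^{-1}a_i=\mathcal P'\pi_i+O(\zeta)$. Projection onto the simplex does not increase the Euclidean error, which proves the row bound.

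**Column nodes.** Until the last paragraph, $m$ denotes its capped value. The constants are chosen in the order $R,L,\eta,C_*$. The symbol $C_\eta$ may depend on $\eta$ and $\epsilon$.

In Steps 1–4, fix $q$ and an integer $J\in[J_0,I]$. Condition on the folds and on $A(:,F_q)$, and suppose that $X=X_q$ satisfies $\|X-U\|_F\le\eta$ for an orthonormal basis $U$ of the range of $\Pi_r$. Lemma 11 provides this, because Assumption 1 gives $\|U\|_{2\to\infty}\le(c_0n_r)^{-1/2}$. The columns indexed by $V=[n_c]\setminus F_q$ remain independent with their original laws. Let $V_k$ be the part of community $k$ in $V$, and put $\xi_j=A_j-\omega_{\ell(j)}$.

*Step 1: geometry.* Write $\omega_k=\sqrt\rho U\theta_k$. For $j\in V_k$, the mean of $z_j$ is $b_k=X'U\theta_k$. We have $\|X'U-\mathrm{Id}\|\le\eta$ and $\|XX'U-U\|\le3\eta$. Using Lemma 10(c), for $k\ne l$,
$$\|\theta_k\|\le\sqrt D,\quad c\sqrt J\le\|\theta_k-\theta_l\|\le2\|b_k-b_l\|,\quad\|\omega_k-\omega_l\|_\infty\le\frac{C\rho\|\theta_k-\theta_l\|}{\sqrt D}.\tag2$$
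Clipping gives $\|\hat\omega_b-\omega_k\|\le\sqrt\rho(2\|b-b_k\|+3\eta\sqrt D)$. Hence
$$\|b-b_k\|=O(\eta\sqrt D)\ \Longrightarrow\ \|\hat\omega_b-\omega_k\|\le C\eta\sqrt{\rho D},\quad\|\hat\omega_b-\omega_k\|_1\le C\eta D.\tag3$$

Recall that $J\le C_1D$. If $\|w\|_\infty=O(\sqrt{J/D})$, Lemma 10(a) gives $\psi_{\omega_k}(\lambda w)\le C\lambda^2J$ for $|\lambda|\le1$. Therefore
$$\mathbb P(|w'\xi_j|>tJ)\le2e^{-c\min(t,t^2)J}\qquad(t>0).\tag4$$
Applying this to the columns of $\sqrt{J/\rho}\,X$ gives
$$\mathbb P(\|z_j-b_{\ell(j)}\|>t\sqrt J)\le2de^{-c\min(t,t^2)J}.\tag5$$
Fix $R\ge1$ so that the right side of (5) is at most $2de^{-J}$ at $t=R$.

Call $k$ and $l$ *neighbors* if $\|\omega_k-\omega_l\|\le32h\sqrt\rho$. This relation does not depend on $q$. By (2) and a volume bound, each community has at most a constant number $L$ of neighbors, itself included. In particular, a ball of radius $8h$ contains at most $L$ of the points $b_k$.

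Finally, $|W_b|\le C_\eta$, and every $w\in W_b$ has $\|w\|_\infty=O(\sqrt{J/D})$ and $\|w\|=O(\sqrt{J/\rho})$.

*Step 2: single nodes.* Say that $b\in G$ is *close to $k$* if $\|b-b_k\|\le3\eta\sqrt J$. Call $j\in V_k$ *good* if the following hold.

- (G1) $\|z_j-b_k\|\le h$.
- (G2) For every $b$ close to $k$ and every $w\in W_b$, we have $w'\xi_j-\psi_{\hat\omega_b}(w)\le(1-4\epsilon_1)J$.
- (G3) For every $l\ne k$ with $\|b_l-b_k\|\le4h$ and every $b$ close to $l$, some $w\in W_b$ has $w'(A_j-\omega_l)-\psi_{\hat\omega_b}(w)\ge(1-2\epsilon_1)J$.

We claim that
$$\mathbb P(j\text{ is not good})\le C_\eta e^{-(1-5\epsilon_1)J}.\tag6$$
Condition (G1) is covered by (5). For (G2), Lemma 10(b) and (3) give $|\psi_{\hat\omega_b}(w)-\psi_{\omega_k}(w)|\le C\eta J\le\epsilon_1J$. Combine this with $\mathbb P(w'\xi_j-\psi_{\omega_k}(w)>t)\le e^{-t}$ and a union bound.

For (G3), fix $l$ and $b$. Let $s_*\in(0,1)$ attain $I(\omega_l,\omega_k)$, and let $\mathbb Q\propto\mathbb P_{\omega_l}^{1-s_*}\mathbb P_{\omega_k}^{s_*}$. Put $\Xi_i=\log(\mathbb Q/\mathbb P_{\omega_i})(A_j)$ for $i=k,l$. Then
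$$(1-s_*)\Xi_l+s_*\Xi_k=I(\omega_l,\omega_k)\ge J.$$
Since $\mathbb Ee^{\Xi_k}=1$, we have $\Xi_k\le J$, and hence $\Xi_l\ge J$, except with probability $e^{-J}$. Moreover,
$$\Xi_l=w_*'(A_j-\omega_l)-\psi_{\omega_l}(w_*),\qquad w_*=s_*(\omega_k-\omega_l)\circ g(\omega_l,\omega_k),$$
and $\|w_*\|_\infty=O(\sqrt{J/D})$ by (2).

Let $\bar b$ be the grid point nearest to $b_k$, so that $\|\bar b-b\|\le5h$. Let $w\in W_b$ correspond to $\bar b$ and to an $s$ within $\eta$ of $s_*$. Step 1 gives
$$\|\sqrt\rho X(\bar b-b)-(\omega_k-\omega_l)\|\le C\eta\sqrt{\rho J},\qquad\|\omega_k-\omega_l\|_\infty\le C\rho\sqrt{J/D}.$$
On $[c_0\rho,\rho]^2$, the function $g$ is $O(1/\rho)$ and has Lipschitz constant $O(1/\rho^2)$. Together with (3) for $b$ and $\bar b$, this yields $\|w-w_*\|\le C\eta\sqrt{J/\rho}$. By Lemma 10(b) and the Cauchy–Schwarz inequality,
$$w'(A_j-\omega_l)-\psi_{\hat\omega_b}(w)=\Xi_l+(w-w_*)'\xi_j+O(\eta J).$$
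Lemma 10(a), applied to $2(w_*-w)/\epsilon_1$, gives
$$\mathbb P\big((w-w_*)'\xi_j<-\epsilon_1J\big)\le\exp\big(-2J+Ce^{C/\epsilon_1}\epsilon_1^{-2}\eta^2J\big)\le e^{-J}$$
for small $\eta$. A union bound over $(l,b)$ completes the proof of (6).

Call $j\in V_k$ *central* if $\|z_j-b_k\|\le\eta\sqrt J$ and $|w'\xi_j|\le\eta J$ for all $b$ close to $k$ and all $w\in W_b$. By (4)–(6) and $J\ge C_*$, a node fails to be both good and central with probability at most $p=e^{-c\eta^2J}$.

Put $\beta=1/(16L)$. Call community $k$ *large* if $|V_k|>M_0$, and *small* otherwise. A large community is *irregular* if fewer than $(1-\beta)|V_k|$ of its nodes are good and central. Let $B_0$ consist of all nodes of $V$ that are not good or lie in an irregular community. There are two regimes.

- If $J\le\eta^2D$, a large community is irregular with probability at most $(2p^\beta)^{|V_k|}\le e^{-J}$, because $|V_k|>\eta^{-3}$. Hence $\mathbb E|B_0|\le C_\eta n_ce^{-(1-5\epsilon_1)J}$.
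- If $J>\eta^2D$, then (2) gives $K_c\le C_\eta$. By Markov's inequality, no community is irregular except with probability $C_\eta p$. On this event, $B_0$ is the set of nodes that are not good.

*Step 3: peeling.* This step is deterministic. Put $V_k^\circ=V_k\setminus B_0$. Call a round of peeling *proper* if its set $S=S(b,j_0)$ contains a central node, and *spurious* otherwise.

If $S$ contains a central node of community $l$, then $b$ is close to $l$, and $|w'(A_{j_0}-\omega_l)|\le3\eta J<\epsilon_1J$ for all $w\in W_b$. By (G1) and (G2), the round removes every remaining good node of $l$. A good node of $k\ne l$ with $\|z_j-b\|\le2h$ has $\|b_k-b_l\|\le4h$, so (G3) prevents its removal.

Call $k$ *untouched* while $V_k^\circ$ is nonempty and has lost no node. If the first round to touch $k$ is proper, it removes all of $V_k^\circ$ and no other node outside $B_0$. If that round is spurious, call $k$ *damaged*. Let $B_1$ be the union of the sets $V_k^\circ$ over damaged $k$. We claim that
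$$|B_1|\le8L|B_0|.\tag7$$

The good central nodes of an untouched large community all lie in one candidate set: take $j_0$ among them, and $b$ nearest to $b_k$. By maximality, such a community has $|V_k|\le2|S|$ in the current round. A small community has $|V_k|\le M_0\le|S|/(4L)$. Good nodes removed in a round have $\|b_k-b\|\le3h$, so they come from at most $L$ communities. Therefore a spurious round adds at most $2L|S|$ nodes to $B_1$.

In a spurious round, $S$ has no central node. Outside $B_0$, it has at most $|S|/4$ nodes of small communities, and at most $2\beta L|S|=|S|/8$ nodes of untouched large communities. So at least half of $S$ consists of nodes of $B_0$ and noncentral nodes of damaged large communities. There are at most $2\beta|B_1|$ nodes of the latter kind in total. The sets $S$ of different rounds are disjoint, so
$$|B_1|\le2L\sum_{\text{spurious}}|S|\le4L(|B_0|+2\beta|B_1|)=4L|B_0|+\tfrac12|B_1|.$$
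This proves (7).

Call a node *surviving* if it remains after peeling and is outside $B_0\cup B_1$. Its community is untouched, so the stopping rule gives $|V_k|\le2M$. If $J>\eta^2D$, then $M=1$ and no node remains.

*Step 4: local fitting.* Suppose $J\le\eta^2D$. Fix $b\in G$, and consider communities with $\|b_k-b\|\le8h$. Then (3) applies to them. We have $Y_b'\Sigma_bY_b=\mathrm{Id}$ and $\|Y_b\|_{2\to\infty}\le C/\sqrt D$. So Lemma 10(a) and (b) give
$$\psi_{\omega_k}(Y_bt)\le(1+C\eta)\|t\|^2/2\qquad\text{for }\|t\|\le2\sqrt J.\tag8$$

For two such communities, let $f=\omega_k-\omega_l$. Then $\|Y_b'f\|$ is the length of the projection of $\Sigma_b^{-1/2}f$ onto the range of $\Sigma_b^{-1/2}X$. The distance to that range is at most
$$\sqrt\rho\,\|\Sigma_b^{-1/2}(U-X)(\theta_k-\theta_l)\|\le C\eta\|\theta_k-\theta_l\|\le C\eta\|\Sigma_b^{-1/2}f\|.$$
By (2) and (3), replacing $\hat\omega_b$ by $\omega_k$ changes $f'\Sigma_b^{-1}f$ by at most $C\|f\|_\infty^2\rho^{-2}\eta D\le C\eta\|\theta_k-\theta_l\|^2$. Also $\|f\|_\infty\le C\eta\rho$. Lemma 10(c) now gives
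$$\|Y_b'(\omega_k-\omega_l)\|^2\ge8(1-C\eta)J\ge\Delta^2.\tag9$$

Let $T^b$ be the union of the $V_k$ with $|V_k|\le2M$ and $\|b_k-b\|\le8h$. Under our conditioning this set is deterministic, and $|T^b|\le2LM$. Call $b$ *noisy* if
$$\sum_{i\in T^b}\|Y_b'\xi_i\|^2\ge\lambda^2,\qquad\lambda^2=\gamma_m\Delta^2/4=2\gamma_m(1-\epsilon_1)J.$$
Take an $\eta$-net of the unit sphere of $\mathbb R^{d|T^b|}$ with at most $C_\eta$ points. If $b$ is noisy, the stacked vector $(Y_b'\xi_i)_i$ has inner product at least $(1-\eta)\lambda$ with some net point. By (8), independence, and a Chernoff bound with parameter $\lambda$,
$$\mathbb P(b\text{ is noisy})\le C_\eta e^{-(1-C\eta)\lambda^2/2}\le C_\eta e^{-(1-2\epsilon_1)\gamma_mJ}.\tag{10}$$
At most $C_\eta K_c$ grid points have $T^b\ne\varnothing$, and the others are never noisy.

Let $B_2$ consist of the surviving $j$ for which $z_j$ is within $7h$ of a noisy grid point, or of a point $z_i$ or $b_{\ell(i)}$ with $i\in B_0\cup B_1$. A ball of radius $7h$ contains $z_j$ for at most $2LM$ surviving nodes. So, by (7), the set $B^q=B_0\cup B_1\cup B_2$ satisfies
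$$|B^q|\le C_\eta\big(|B_0|+\#\{\text{noisy }b\}\big).\tag{11}$$
When $J>\eta^2D$, put $B_2=\varnothing$ and call no point noisy.

Call $q$ *suitable* for $j$ if $j\notin F_q$ and every neighbor of $\ell(j)$ has at least $m$ nodes outside $F_q$. Let $j\notin B^q$ be surviving, with $q$ suitable, and let $b$ be the grid point nearest to $z_j$. Every node of $T_j$ is surviving. Each community meeting $T_j$ has $b_k$ within $7h$ of $z_j$. It is therefore a neighbor of $\ell(j)$ and has no node in $B_0$, so all of $V_k$ is good and remains. In particular, $T_j\subseteq T^b$.

The true partition of $T_j$ is admissible for $j$. Condition 1 follows from (G1). A community with a node within $4h$ of $z_j$ has $V_k\subseteq T_j$, which gives condition 2. Condition 3 holds with centers $Y_b'\omega_k$, by (9) and because $b$ is not noisy. By Lemma 4, $j$ points exactly to $V_{\ell(j)}$.

Together with Step 3, this proves the following statement in both regimes.

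> $(*)$ If $q$ is suitable for two nodes outside $B^q$, then they are linked in run $q$ exactly when they have the same label.

Since $\gamma_m\ge1/2$, we have $\mathcal E_{5\epsilon_1}(J)\le e^{-\epsilon_1J/2}\mathcal E_{6\epsilon_1}(J)$. Step 2, (10), (11) and Markov's inequality therefore give
$$\mathbb P\big(|B^q|>\mathcal E_{6\epsilon_1}(J)/(4Q)\big)\le C_\eta\big(e^{-\epsilon_1J/2}+e^{-c\eta^2J}\big).\tag{12}$$

*Step 5: voting and selection.* Apply Lemma 11 to each fold, and sum (12) over $q$ and over integers $J\in[J_0,I]$. With the probability stated in the theorem, $B=\bigcup_qB^q$ has at most $\mathcal E_{6\epsilon_1}(J)/4$ nodes for every such $J$.

A fold leaves fewer than $m$ nodes of a community of size $s\ge m$ only if it contains at least $s-m+1$ of them. At most $s/(s-m+1)\le m$ folds do so. Hence, for any pair of nodes, at most $2(1+Lm)<Q/2$ folds are unsuitable for one of them. By $(*)$, two nodes outside $B$ are joined exactly when they have the same label.

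Every induced path on three vertices thus meets $B$, so at most $3|B|$ vertices are deleted. Outside $B$ and the deleted vertices, $\hat\ell_J$ agrees with $\ell$. Therefore
$$\operatorname{dist}(\hat\ell_J,\ell)\le4|B|\le\mathcal E_{6\epsilon_1}(J)\qquad(J_0\le J\le I).$$

By the triangle inequality, $\lfloor I\rfloor$ passes the selection test. So $\hat J\ge\lfloor I\rfloor$, and $\operatorname{dist}(\hat\ell_{\hat J},\ell)\le3\mathcal E_{6\epsilon_1}(\lfloor I\rfloor)$. The $K_c$ largest blocks miss at most $\operatorname{dist}(\hat\ell_{\hat J},\ell)$ nodes, so the final merge at most doubles the error. As $I\ge C_*$,
$$\operatorname{dist}(\hat\ell,\ell)\le6e\,\mathcal E_{6\epsilon_1}(I)\le\mathcal E_{7\epsilon_1}(I).$$

If $m$ was not reduced by the cap, this is the required bound. If it was, the capped value has $\gamma_m\ge1-\epsilon_1$. Both exponents are then at least $(1-8\epsilon_1)I=(1-\epsilon)I$, which gives the bound for the original $m$. ∎

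### B.3 Proof of Corollary 6

Given $A$, draw independent entries $\tilde A(i,j)\sim\mathrm{Bernoulli}(\rho/4+A(i,j)/2)$. The rows of $\Pi_r$ sum to one, so $\tilde A$ has independent entries with mean $\Pi_r(P/2+\rho\mathbf 1\mathbf 1'/4)\Pi_c'$. This satisfies Assumption 2 with $3\rho/4$ in place of $\rho$. Since $\|\omega_k-\omega_l\|\ge\sigma\delta_c$, Lemma 10(c) shows that its least Chernoff information is $\tilde I\ge c\chi$.

Compute the bases $X_q$ from $A$. Run steps 1–4 of the algorithm on $\tilde A$, with $3\rho/4$, $m=1$ and $\epsilon=1/2$. The column proof uses the rank of $P$ and the value of $\sigma$ only to obtain $\|X_q-U\|_F\le\eta$, so it applies unchanged. It gives $\operatorname{dist}(\hat\ell,\ell)\le2n_ce^{-\tilde I/4}$. Divide by $n_{c,\min}$. ∎

## Appendix C. Proofs of optimality

### C.1 Proof of Theorem 8

*A testing bound.* We construct $\nu$ disjoint sets of column nodes, called cells. Each cell has two states, which prescribe the laws of its columns and partition it differently. The laws of all other columns are fixed. Give the states independent uniform priors, and suppose that every cell has Bayes error at least $\alpha$.

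Given $\hat\ell$, guess the first state of a cell if $\hat\ell$ induces the partition of that state on the cell, and the second state otherwise. The number $Z$ of wrong guesses is at most $\operatorname{dist}(\hat\ell,\ell)$.

Given $A$, the states are independent. Let $\alpha_t(A)$ be the smaller posterior probability in cell $t$. Then $\mathbb E(e^{-Z}\mid A)\le\prod_t(1-\alpha_t(A)/2)$. The variables $\alpha_t(A)$ are independent with means at least $\alpha$, so $\mathbb Ee^{-Z}\le e^{-\nu\alpha/2}$. Hence
$$\mathbb P\big(\operatorname{dist}(\hat\ell,\ell)\le\nu\alpha/4\big)\le e^{-\nu\alpha/4}.\tag{13}$$

*The common construction.* All columns of $P$ will lie in $[\rho/2,\rho]^d$. There, Assumption 1 and Lemma 10(c) give
$$I(\Pi_rp,\Pi_r\bar p)\asymp D\|p-\bar p\|^2/\rho^2.\tag{14}$$
The first $d$ columns are the *anchors* $p_a=\rho(\mathbf 1+e_a)/2$, $a\in[d]$. Choose $K_c$ *sites* in $[0.6\rho,0.7\rho]^d$ at mutual distances at least $C_2\rho\sqrt{J/D}$, where $C_2$ is a large constant. This is possible for small $c_*$. Every column of $P$ will be within $O(\rho\sqrt{J/D})$ of an anchor or a site, with a constant independent of $C_2$. By (14), columns attached to different anchors or sites have Chernoff information at least $J$.

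The cells will use at most $n_c/4$ nodes. Give $m$ nodes outside the cells to every community that is not confined to a cell; this uses at most $n_c/2$ nodes. Divide the rest evenly among the anchors. Each anchor then has at least $n_c/(4d)$ nodes. The matrix of anchors has least singular value at least $\rho/2$, so
$$\sigma\ge\sqrt{c_0n_r}\cdot\frac\rho2\cdot\sqrt{\frac{n_c}{4d}}\ge c_*\rho\sqrt{n_rn_c}.$$

*Case 1: the first term of $\mathcal E_{-\epsilon}(J)$ is the larger.* Use the anchors, $K_c-d-1$ sites, and the column $\bar p=p_1-te_1$. By continuity and (14), we can choose $t=O(\rho\sqrt{J/D})$ so that $I(\Pi_rp_1,\Pi_r\bar p)=J$. Take $\nu=\lfloor n_c/8\rfloor$ cells of two nodes. One node belongs to the community of $p_1$. The other belongs to that of $p_1$ or of $\bar p$, according to the state.

Every configuration lies in $\mathcal M(J)$. For large $J$, Lemma 10(d) allows $\alpha=e^{-(1+\epsilon/2)J}$. Then $\nu\alpha/4\ge ce^{\epsilon J/2}\mathcal E_{-\epsilon}(J)$, which exceeds both $\mathcal E_{-\epsilon}(J)$ and $\log(1/\epsilon)$. By (13), some configuration satisfies the conclusion.

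*Case 2: the second term is the larger.* Now $K_c\ge\frac12e^{(1+\epsilon)\gamma_mJ}$. So $K_c$ is as large as we wish, and $J/D\le(c_*/K_c)^{2/d}$ is as small as we wish, once $C_*$ is large. Take $\nu=2\lfloor K_c/12\rfloor$ cells, each with its own site. At site $p$, let *position $t$* mean the column $p+t\tau\mathbf 1$, where
$$\tau^2\sum_i\frac1{8v(\pi_i'p)}=(1+\epsilon/4)J.$$
Thus $\tau\asymp\rho\sqrt{J/D}$. Define the two states as follows, with distinct positions being distinct communities confined to the cell.

- If $m=1$, the cell has two nodes. Either both are at $1/2$, or they are at $0$ and $1$. The squared displacements between the states sum to $1/2=\gamma_1$.
- If $m\ge2$, the cell consists of two sets $H_1,H_2$ of $m$ nodes and one more node $o$. Put $t_0=1/(2m+1)$. In one state, $H_1\cup\{o\}$ is at $0$ and $H_2$ is at $1$. In the other, $H_1$ is at $-t_0$ and $H_2\cup\{o\}$ is at $1-t_0$. The squared displacements sum to $2mt_0^2+(1-t_0)^2=\gamma_m$.

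The cells use at most $3m\nu\le n_c/4$ nodes. By Lemma 10(c), two positions at distance one have Chernoff information $(1+O(\sqrt{J/D}))(1+\epsilon/4)J\ge J$. The same lemma, applied to the stacked columns of a cell, bounds the Chernoff information between its states by $(1+\epsilon/3)\gamma_mJ$. Lemma 10(d) therefore allows $\alpha=e^{-(1+\epsilon/2)\gamma_mJ}$. By the assumption of this case,
$$\nu\alpha/4\ge ce^{\epsilon J/4}\mathcal E_{-\epsilon}(J)\ge\mathcal E_{-\epsilon}(J),\qquad\nu\alpha/4\ge cK_c^{\epsilon/4}.$$

It remains to make the number of communities exactly $K_c$. For $m\ge2$, the cells always contain $2\nu$ communities. For $m=1$, condition the prior on exactly half of the cells being split. This event has probability at least $1/(\nu+1)$, and on it the cells contain $3\nu/2$ communities. In either case, add a fixed set of communities at unused sites to reach $K_c$.

The resulting prior is supported on $\mathcal M(J)$. By (13), under this prior,
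$$\mathbb P\big(\operatorname{dist}(\hat\ell,\ell)<\mathcal E_{-\epsilon}(J)\big)\le(\nu+1)e^{-cK_c^{\epsilon/4}}\le\epsilon.$$
So some member of $\mathcal M(J)$ satisfies the conclusion. ∎

### C.2 Proof of Corollary 9

For $\epsilon=a/4$ we have $(1-\epsilon)(1+a)>1$, so $\mathcal E_\epsilon(I)\to0$. The distance is an integer, so Theorem 5 gives the first claim.

For the second, every fixed $\epsilon\in(0,a]$ satisfies $(1+\epsilon)J\le I^*$, and hence $\mathcal E_{-\epsilon}(J)\ge1$. Since $J\to\infty$, Theorem 8 eventually bounds the worst-case probability of exact recovery by $\epsilon$. Let $\epsilon\downarrow0$. ∎
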